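\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pow}{Pow}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Testing in discrete total variation:\\ the exact minimax power and the optimal test}
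\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ observations on $n$ ordered bins, we test a reference law $\br$ against all laws $\bp$
for which $\bp-\br$ has discrete total variation at least $\varepsilon$. For slowly varying $\br$
and $n\to\infty$ we find the exact minimax power. At level $\alpha$ it is
\[
	\Phi\Bigl(\frac{18}{\sqrt{3745}}\,\frac{N\varepsilon^2}{\|\br\|_{2/3}}-z_\alpha\Bigr)+o(1).
\]
For the uniform law this holds in the whole range $N\gg\sqrt n$. The optimal test is
asymptotically unique. It is a weighted quadratic form in the counts with Fourier symbol
$\sin^4\frac\omega2+|\sin\frac\omega2|^{4/3}|\cos\frac\omega2|^{8/3}$. The proof rests on a sharp
inequality for the discrete total variation and on a dependent prior, built from sign sequences
made of up--down pairs. We also find the worst-case power of the comb test, which uses the
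discrete total variation of the centered counts, when $\br$ is a binned positive Lipschitz density.
It tends to zero if $N\ll n^3$ for the uniform law, and if $N\ll n^{7/2}$ for every other such
law. Above these thresholds the comb test needs at most $65\%$ of the observations that Pearson's
test needs, and for the uniform law it is within $7\%$ of the optimum.
\end{abstract}

\noindent\textbf{Keywords:} discrete total variation; multinomial distribution; goodness-of-fit;
minimax testing; sharp constant; comb test; Fej\'er kernel.

\section{Introduction}

The discrete total variation $\|y\|_V=\sum_{j=1}^{n-1}|y_{j+1}-y_j|$ of a histogram was used by
Bani\'c and Elezovi\'c first as an outlier score~\cite{tvor} and then as a test
statistic~\cite{ct,ct2}. Their \emph{comb test} rejects a reference law $\br$ when
$d_\br(X)=\|X-N\br\|_V$ is large, where $X\sim\Mult(N;\bp)$. The starting point of the present
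paper is~\cite{p3}, which computes $\E d_\br$ under a general sampling law. It shows that for fixed
$n$ the ratio $d_\br/N$ tends to $\|\bp-\br\|_V$, so this is the distance that the comb test
measures.

Two questions remain. How well can any test detect a departure of given size in this distance? How
close do the comb test and Pearson's test come to that limit? The comparison with $\chi^2$
in~\cite{p3} is offered as a heuristic, and both~\cite{ct} and~\cite{ct2} list a minimax analysis
of comb detection as future work. We answer the two questions, with exact constants, for the problem
\begin{equation}\label{eq:problem}
	H_0:\ \bp=\br\qquad\text{against}\qquad H_1:\ \|\bp-\br\|_V\ge\varepsilon ,
\end{equation}
as the number of bins grows.

The main result is Theorem~\ref{thm:main}. Let $M=(\sum_ir_i^{2/3})^{3/2}$ and
$N\varepsilon^2/M\to u$. The largest power that a test of level $\alpha$ can guarantee over $H_1$
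tends to
\[
	\Phi\Bigl(\frac{u}{\sqrt{2\kappa}}-z_\alpha\Bigr),\qquad \kappa=\frac{3745}{648},
\]
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. An
explicit quadratic statistic attains this power, and every test that attains it is asymptotically
the same test.

The second result, Theorem~\ref{thm:comb}, gives the worst-case power of the comb test when $\br$
is a binned density $\rho$. A smooth departure can lower the noise in the adjacent differences by
more than it raises their means. For this reason the worst-case power is asymptotically zero below
a threshold $N_*$, equal to $n^3$ for constant $\rho$ and to $n^{7/2}$ otherwise. The second
exponent comes from the variance-gradient term identified in~\cite{p3}. Above the threshold the comb
test beats Pearson's test for every $\rho$. Table~\ref{tab:const} collects the constants.

\begin{table}[ht]
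\centering\small
\begin{tabular}{l|l|l}
test & constant $c$ & range\\\hline
optimal (Theorem~\ref{thm:main}) & $\frac{\sqrt{3745}}{18}\|\rho\|_{2/3}\approx3.400\,\|\rho\|_{2/3}$ & $N\gg\sqrt n$\\
squared differences (Remark~\ref{rem:vn}) & $\sqrt{12}\,\|\rho\|_{2/3}\approx3.464\,\|\rho\|_{2/3}$ & $N\gg\sqrt n$\\
comb (Theorem~\ref{thm:comb}) & $(\frac{32\pi}3+16\sqrt3-48)^{1/2}\int\!\sqrt\rho\approx3.636\int\!\sqrt\rho$ & $N\gg N_*$\\
Pearson (Proposition~\ref{prop:pearson}) & $\sqrt{32}\approx5.657$ & $N\gg n^{3/2}$
\end{tabular}
\caption{Each test has limiting worst-case power $1-\beta$ when
$N\sim c\,(z_\alpha+z_\beta)\sqrt n/\varepsilon^2$. By H\"older's inequality,
$\|\rho\|_{2/3}\le\int\!\sqrt\rho\le1$.}
\label{tab:const}
\end{table}

Minimax testing of multinomials has mostly been studied in $\ell_t$ distances. The rate in $\ell_1$
is due to Paninski~\cite{paninski} for the uniform law and to Valiant and Valiant~\cite{vv} for a
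general law; see also~\cite{bw,cc}. The $2/3$-norm and the bin weights $r_i^{-1/3}$ used below come
from~\cite{vv}. Exact constants go back to the Gaussian theory of Ermakov~\cite{ermakov} and of
Ingster and Suslina~\cite{is}, whose scheme of matching a test with a prior we follow. For the
uniform multinomial they were obtained by Gupta and Price~\cite{gp}, for vanishing error
probabilities, and by Kipnis~\cite{kipnis1,kipnis2}, whose results are the closest to ours.

In those problems the distance is a sum over coordinates, and the least favorable prior perturbs
the coordinates independently. In~\eqref{eq:problem} the dependence between bins has to be chosen
as well. This leads to an extremal problem over the spectra of all stationary $\pm1$ sequences,
which represent the signs of the adjacent differences. Such spectra are subject to infinitely many
constraints~\cite{shepp,dl}. A classical family of them says that an odd number of signs cannot sum
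to zero. We show that this family, applied to consecutive signs, determines the optimum, and that
all these constraints are active there. We know of no earlier exact constant
for~\eqref{eq:problem}, even for the uniform law.

Section~\ref{sec:basics} fixes the assumptions and proves a limit theorem for quadratic statistics.
Section~\ref{sec:kernel} introduces the optimal kernel and the inequality it satisfies for every
finite $n$. The minimax theorem is proved in \S\ref{sec:minimax}. The proof of the kernel identity
behind it is given separately in \S\ref{sec:detail}. Section~\ref{sec:comb} treats the comb test
and Pearson's test. Throughout, $\br$ is fully specified and varies slowly along the bins; a
reference law that is itself a comb is not covered.

\section{The testing problem: basics}\label{sec:basics}

\subsection{Definitions and assumptions}

The quantities $N$, $\br$, $\bp$ and $\varepsilon$ depend on $n$, and limits are taken as
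$n\to\infty$. We assume $r_i>0$ and write $e=\bp-\br$. The symbol $\|\cdot\|$ denotes the Euclidean
or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

\begin{definition}[Worst-case power]
A test is a function $\psi(X)\in[0,1]$. It has \emph{asymptotic level} $\alpha\in(0,1)$ if
$\limsup\E_\br\psi\le\alpha$. Its \emph{worst-case power} is
$\Pow(\psi)=\inf\{\E_\bp\psi:\|\bp-\br\|_V\ge\varepsilon\}$.
\end{definition}

Put
\begin{equation}\label{eq:b}
	M=\|\br\|_{2/3},\qquad b_i=(r_i/M)^{1/3},\qquad\text{so that}\quad\|b\|=1 .
\end{equation}
With $b_0=b_{n+1}=0$, our standing assumption is
\begin{equation}\label{eq:A}
	v:=\Bigl(\sum_{i=0}^n(b_{i+1}-b_i)^2\Bigr)^{1/2}\to0,\qquad
	L:=NM\min_{1\le i\le n}b_i^2\to\infty .
\end{equation}
The first condition is slow variation. By Cauchy--Schwarz it gives
\begin{equation}\label{eq:slow}
	\sum_{i=0}^n|b_{i+1}^2-b_i^2|\le2v,\qquad \max_ib_i^2\le v .
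\end{equation}
Conversely, if $\br$ has a bounded number of monotone pieces, then $v\to0$ as soon as
$\max_ib_i\to0$. The second condition makes the critical departures small relative to $\br$. It
implies $N\to\infty$, because $M\le\sqrt n$.

\paragraph{Examples} For the uniform law, for a binned positive Lipschitz density, and for the
binned arcsine law of converter testing~\cite{ct2}, one has $v\to0$ and $L\asymp N/\sqrt n$. In
these cases~\eqref{eq:A} says only that $N/\sqrt n\to\infty$, so most bins may be empty.

\subsection{Quadratic statistics}

Let $\xi_1,\dots,\xi_N$ be the bins of the individual observations. For a symmetric matrix $A$
define
\begin{equation}\label{eq:T}
	T(A)=\frac1{NM}\sum_{i,j=1}^n\frac{A_{ij}}{b_ib_j}
	\sum_{a\ne a'}\bigl(\mathbf 1[\xi_a=i]-r_i\bigr)\bigl(\mathbf 1[\xi_{a'}=j]-r_j\bigr).
\end{equation}
This is a function of the counts, since the inner sum equals
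\[
	(X_i-Nr_i)(X_j-Nr_j)-\mathbf 1[i=j]X_i+X_ir_j+r_iX_j-Nr_ir_j .
\]
The standardized departure and the corresponding signal are
\begin{equation}\label{eq:y}
	y_i=\sqrt{N/M}\;e_i/b_i,\qquad Q=y^\top Ay .
\end{equation}

\begin{proposition}[Limit law]\label{prop:clt}
Assume~\eqref{eq:A}. Let $\|A\|=O(1)$, let $A\succeq\eta I$ with $\eta L\to\infty$, and suppose
that $2\sum_{i,j}A_{ij}^2b_ib_j\to\nu^2>0$. For any sequence of sampling laws:
\begin{enumerate}
\item if $Q$ is bounded, then $T(A)-Q$ converges in law to $\mathcal N(0,\nu^2)$;
\item if $Q\to\infty$, then $T(A)/Q\to1$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V_a$ be the vector with coordinates $\mathbf 1[\xi_a=i]/(\sqrt M\,b_i)$, let
$U_a=V_a-\E V_a$, and let $\Gamma$ be their covariance matrix. Then $\E V_aV_a^\top=D=\diag(d)$,
where
\[
	d_i=\frac{p_i}{Mb_i^2}=b_i+\frac{y_i}{\sqrt{NM}\,b_i},\qquad
	\|d-b\|\le\sqrt{\frac{Q}{\eta L}} .
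\]
We have $0\preceq\Gamma\preceq D$, and $D-\Gamma$ has rank one, so
$\|D-\Gamma\|_F\le\|d\|_\infty$. Expanding~\eqref{eq:T} gives
\[
	T(A)=\Bigl(1-\frac1N\Bigr)Q+\frac{2(N-1)}{N^{3/2}}\sum_ay^\top AU_a
	+\frac1N\sum_{a\ne a'}U_a^\top AU_{a'} .
\]
The second term has variance $O(\|d\|_\infty Q)$. The third has variance
$2(1-1/N)\tr(A\Gamma)^2=O(\|d\|^2)$. If $Q\to\infty$, both variances are $o(Q^2)$, which
proves~(2).

Let $Q$ be bounded. Then $\|d-b\|\to0$ and $\|d\|_\infty\to0$, so the second term is negligible.
Also $\|\Gamma-\diag(b)\|_F\to0$, so the variance of the third term tends to $\nu^2$. Write
$Y_{aa'}=U_a^\top AU_{a'}$. By de~Jong~\cite[Proposition~3.2]{dejong}, this degenerate
$U$-statistic is asymptotically normal provided that
\[
	N^{-2}\E Y_{12}^4\to0,\qquad N^{-1}\E Y_{12}^2Y_{13}^2\to0,\qquad
	\E Y_{12}Y_{23}Y_{34}Y_{41}\to0 .
\]
The matrices $(A_{ij}^2)$ and $(A_{ij}^4)$ have bounded row sums, hence bounded norms. Each
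centering at most doubles an $L^4$ norm. Therefore
\[
	\E Y_{12}^4\le256\,\E(V_1^\top AV_2)^4
	=256\sum_{i,j}\frac{d_id_jA_{ij}^4}{M^2b_i^2b_j^2}=O(N^2/L^2).
\]
Since $\E(Y_{12}^2\mid U_1)\le\|D^{1/2}AU_1\|^2$, we have in the same way
\[
	\E Y_{12}^2Y_{13}^2\le16\,\E\|D^{1/2}AV_1\|^4
	=16\sum_i\frac{d_i}{Mb_i^2}\Bigl(\sum_jA_{ij}^2d_j\Bigr)^2=O(N/L).
\]
The last expectation is $\tr(A\Gamma)^4=O(\|d\|_\infty^2\|d\|^2)=o(1)$. This proves~(1).
\end{proof}

\section{The kernel and an exact inequality}\label{sec:kernel}

By Proposition~\ref{prop:clt}, a good matrix $A$ should bound the squared total variation from
above and have a small sum of squared entries. This section constructs such a matrix.

Write $S=|\sin(\omega/2)|$, $C=|\cos(\omega/2)|$, and $\av{f}=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)\,d\omega$.
For a continuous even $2\pi$-periodic function $f$, let $[f]$ be the $n\times n$ circulant matrix
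with entries
\[
	[f]_{jk}=\frac1n\sum_{l=0}^{n-1}f(2\pi l/n)\,e^{2\pi il(j-k)/n}.
\]

\begin{definition}[The kernel and its dual]
Set
\begin{equation}\label{eq:w}
	R=S^{8/3}+C^{8/3},\qquad w=S^{4/3}R=S^4+S^{4/3}C^{8/3},\qquad q=S^{2/3}/R,
\end{equation}
and $\kappa=16\av{w^2}$.
\end{definition}

Thus $0\le w\le R\le1$ and $4qw=|e^{i\omega}-1|^2$. The substitution $\omega\mapsto\pi-\omega$
exchanges $S$ and $C$. With $\mathrm B$ the beta function and $\Gamma(\frac16)\Gamma(\frac56)=2\pi$,
this gives
\[
	\av{w^2}=\av{S^8}+3\av{S^{16/3}C^{8/3}}
	=\frac{35}{128}+\frac3\pi\,\mathrm B\Bigl(\frac{19}6,\frac{11}6\Bigr)
	=\frac{35}{128}+\frac{455}{5184}.
\]
Hence, using the same symmetry for the second identity,
\begin{equation}\label{eq:kappa}
	\kappa=\frac{3745}{648},\qquad \av{R^3}=2\av{S^{8/3}R^2}=2\av{w^2}=\frac\kappa8 .
\end{equation}

The property that singles out $w$ concerns the Fej\'er kernels of odd order,
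\[
	F_m(\omega)=\Bigl|\sum_{k=0}^{m-1}e^{ik\omega}\Bigr|^2=\frac{\sin^2(m\omega/2)}{S^2}.
\]

\begin{lemma}[Kernel identity]\label{lem:kernel}
There are positive numbers $\lambda_3,\lambda_5,\dots$ with $\sum_m\lambda_m(m^2-1)=1$ such that,
for all $\omega$,
\begin{equation}\label{eq:identity}
	q(\omega)=1-\sum_{m=3,5,\dots}\lambda_m\bigl(F_m(\omega)-1\bigr).
\end{equation}
\end{lemma}

The content of the lemma is the positivity of the $\lambda_m$. It is proved in
\S\ref{sec:detail}. In the next statement indices are cyclic, $(\nabla y)_i=y_{i+1}-y_i$, and
products of vectors are taken coordinatewise.

\begin{theorem}[Total variation inequality]\label{thm:ineq}
For every $n$ and every $y\in\mathbb R^n$,
\begin{equation}\label{eq:ineq}
	\Bigl(\sum_{i=1}^n|y_{i+1}-y_i|\Bigr)^2\le4n\;y^\top[w]\,y .
\end{equation}
If $b$ is a nonnegative unit vector with $\|\nabla b\|\le v\le1$, then
\begin{equation}\label{eq:wineq}
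	\|by\|_V^2\le4\,y^\top\bigl([w]+6vI\bigr)y .
\end{equation}
\end{theorem}

\begin{proof}
Choose $s_i\in\{-1,1\}$ with $s_i(\nabla y)_i=|(\nabla y)_i|$, and put $x=bs$, a unit vector. The
number $x^\top[F_m]x$ is the squared norm of the vector with coordinates
$\sum_{k<m}b_{i+k}s_{i+k}$. This vector is within distance $\sum_{k<m}kv\le m^2v/2$ of the vector
with coordinates $b_i\sum_{k<m}s_{i+k}$. For odd $m$ each sum of signs has absolute value at least
$1$, so the latter vector has norm at least $1$. Hence $x^\top[F_m]x\ge1-m^2v$, and
Lemma~\ref{lem:kernel} gives
\[
	x^\top[q]\,x\le1+v\sum_m\lambda_mm^2\le1+\tfrac98v\le(1+v)^2 .
\]
Since $|e^{i\omega}-1|=2\sqrt{qw}$, Cauchy--Schwarz in the Fourier basis yields
\[
	\sum_ib_i|(\nabla y)_i|=x^\top\nabla y\le2(1+v)\bigl(y^\top[w]y\bigr)^{1/2}.
\]
For $b_i\equiv n^{-1/2}$ and $v=0$ this is~\eqref{eq:ineq}. In general,
\[
	\|by\|_V\le\sum_ib_i|(\nabla y)_i|+v\|y\|\le2\bigl(y^\top[w]y\bigr)^{1/2}+3v\|y\| ,
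\]
because $w\le1$. Squaring and using $12v+9v^2\le24v$ gives~\eqref{eq:wineq}.
\end{proof}

\paragraph{Check: combs of periods two and four} We have $w(\pi)=1$ and $w(\pi/2)=\frac12$. So
when $4$ divides $n$, equality holds in~\eqref{eq:ineq} for both $(1,-1,1,-1,\dots)$ and
$(1,0,-1,0,\dots)$.

\begin{remark}[Why Cauchy--Schwarz alone is not optimal]
A direct application of Cauchy--Schwarz gives~\eqref{eq:ineq} with $S^2$ in place of $w$, and
$16\av{S^4}=6>\kappa$. A prior matching that kernel would need a sign sequence with spectral
density proportional to $S^4$. Its correlations at lags $1$ and $2$ would be $-\frac23$ and
$\frac16$. Then $\E(s_1+s_2+s_3)^2=\frac23$, which is impossible.
\end{remark}

\section{Asymptotic minimax power}\label{sec:minimax}

Define the statistic and the test
\begin{equation}\label{eq:test}
	Z^*=\sqrt{8/\kappa}\;T\bigl([w]+\eta I\bigr),\qquad \eta=6v+L^{-1/2},\qquad
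	\psi^*=\mathbf 1[Z^*>z_\alpha].
\end{equation}
They do not depend on $\varepsilon$. The fast Fourier transform computes them from the counts in
$O(n\log n)$ operations.

\begin{theorem}[Exact minimax power]\label{thm:main}
Assume~\eqref{eq:A} and $N\varepsilon^2/\|\br\|_{2/3}\to u\in(0,\infty)$. Put
\[
	\tau=\frac u{\sqrt{2\kappa}}=\frac{18\,u}{\sqrt{3745}} .
\]
\begin{enumerate}
\item The test $\psi^*$ satisfies $\E_\br\psi^*\to\alpha$ and $\Pow(\psi^*)\to\Phi(\tau-z_\alpha)$.
\item Every test $\psi$ of asymptotic level $\alpha$ satisfies
$\limsup\Pow(\psi)\le\Phi(\tau-z_\alpha)$.
\item If such a test has $\Pow(\psi)\to\Phi(\tau-z_\alpha)$, then $\E_\br|\psi-\psi^*|\to0$.
\end{enumerate}
\end{theorem}

We first construct the random vectors from which the least favorable prior is assembled.

\subsection{The least favorable departures}

The odd-sum bound in the proof of Theorem~\ref{thm:ineq} is an equality for every odd $m$ when the
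signs form a concatenation of pairs $(+,-)$ and $(-,+)$. These are the signs of the adjacent
differences of a comb whose teeth, at every second bin, may each point up or down. The next lemma
shows that the directions of the teeth can be given the correlations that we need.

\begin{lemma}[The sign process]\label{lem:signs}
There is a stationary mean-zero process $(s_i)_{i\in\Z}$ with values in $\{-1,1\}$ and spectral
density $f=16S^2R^3/\kappa$; that is, $\E s_0s_k=\av{e^{ik\omega}f}$.
\end{lemma}

\begin{proof}
The function $R$ is even and has period $\pi$. Write $8R^3/\kappa=\sum_ka_ke^{2ik\omega}$, where
$a_{-k}=a_k$, and $a_0=1$ by~\eqref{eq:kappa}. Since $S^{4/3}+C^{4/3}\ge1$, we have
$|S^{2/3}-C^{2/3}|\le|S^2-C^2|$. Hence
\[
	|(R^3)'|=4R^2SC\,|S^{2/3}-C^{2/3}|\le|\sin2\omega| .
\]
Parseval's identity gives $\sum_k4k^2a_k^2\le\frac12(8/\kappa)^2$, and therefore
\[
	\sum_{k\ne0}|a_k|\le\frac\pi{\sqrt3}\Bigl(\sum_kk^2a_k^2\Bigr)^{1/2}
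	\le\frac{4\pi}{\sqrt6\,\kappa}<1 .
\]

We construct stationary signs $t_j$ with $\E t_0t_k=a_k$. Select $k\ge1$ with probability $2|a_k|$;
with the remaining probability let the $t_j$ be independent fair signs. Given $k$, cut $\Z$ into
intervals of length $2k$ with a uniformly random offset. In the first half of each interval take
independent fair signs $t_j$, and in the second half put $t_{j+k}=\sgn(a_k)t_j$. Given $k$, the
correlation is $\frac12\sgn a_k$ at lag $k$ and zero at all other positive lags, as required.

Finally, take an independent $U$ uniform on $\{0,1\}$, and put $s_{2j+U}=t_j$ and
$s_{2j+1+U}=-t_j$. Then $\E s_0s_{2k}=a_k$ and $\E s_0s_{2k+1}=-(a_k+a_{k+1})/2$. The spectral
density is $(1-\cos\omega)\cdot8R^3/\kappa=f$.
\end{proof}

\begin{lemma}[One block]\label{lem:block}
For every $\delta>0$ there are an integer $\ell$ and a bounded mean-zero random vector
$\zeta\in\mathbb R^\ell$ such that
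\[
	\sum_i\zeta_i=0,\qquad \E\|\zeta\|_V>\ell,\qquad
	\sum_{i,j}(\E\zeta_i\zeta_j)^2\le\frac{(1+\delta)\ell}{\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\varphi_*=q/(e^{i\omega}-1)$. From~\eqref{eq:w}, $qf=16w^2/\kappa$ and
$|\varphi_*|^2f=4w/\kappa$. Thus
\[
	\av{(e^{i\omega}-1)\varphi_*f}=1,\qquad \av{|\varphi_*|^4f^2}=1/\kappa .
\]
Both expressions are continuous functions of $\varphi_*\in L^4(f^2d\omega)$, the first by
H\"older's inequality. Trigonometric polynomials vanishing at $0$ are dense in this space, because
multiplication by $e^{i\omega}-1$ maps $L^4(16S^4f^2d\omega)$ isometrically onto it. As
$\varphi_*(-\omega)=\overline{\varphi_*(\omega)}$, the approximating polynomials can be taken with
real coefficients. Approximating a multiple of $\varphi_*$ slightly larger than $\varphi_*$, we
obtain $\varphi=\sum_{|k|\le k_0}\varphi_ke^{ik\omega}$ with real coefficients and
\begin{equation}\label{eq:phi}
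	\varphi(0)=0,\qquad \av{(e^{i\omega}-1)\varphi f}>1,\qquad
	\av{|\varphi|^4f^2}<(1+\delta)/\kappa .
\end{equation}

The stationary process $\tilde\zeta_i=\sum_k\varphi_ks_{i+k}$ satisfies
\[
	\E|\tilde\zeta_1-\tilde\zeta_0|\ge\E s_0(\tilde\zeta_1-\tilde\zeta_0)
	=\av{(e^{i\omega}-1)\varphi f},\qquad
	\sum_k(\E\tilde\zeta_0\tilde\zeta_k)^2=\av{|\varphi|^4f^2}.
\]
Define $\zeta$ by the same formula, after setting $s_j=0$ outside $k_0<j\le\ell-k_0$. Then $\zeta$
is supported on $\{1,\dots,\ell\}$, it has sum zero because $\varphi(0)=0$, and it agrees there
with $\tilde\zeta$ except in at most $4k_0$ coordinates. Its covariance matrix has norm at most
$\|\varphi\|_\infty^2\|f\|_\infty$, so the exceptional rows and columns contribute $O(1)$ to the sum
of squared entries as $\ell\to\infty$. The strict inequalities in~\eqref{eq:phi} now give the
lemma for large $\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

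\paragraph{Step 1: the guarantee for $\psi^*$} Let $A=[w]+\eta I$, and let $A_k$ be its entry at
cyclic lag $k$. Then
\[
	\sum_{i,j}A_{ij}^2b_ib_j=\sum_{k\bmod n}A_k^2\sum_ib_ib_{i+k}.
\]
The cyclic gradient satisfies $\|\nabla b\|\le v$. So the inner sum lies in $[0,1]$ and is at least
$1-k^2v^2/2$. By Riemann sums, $A_k$ tends to the $k$-th Fourier coefficient of $w$ and
$\sum_kA_k^2\to\av{w^2}$. Hence Proposition~\ref{prop:clt} applies with
$\nu^2=2\av{w^2}=\kappa/8$. In particular $Z^*$ is asymptotically standard normal under $H_0$.

For $\bp$ in $H_1$, \eqref{eq:y} and~\eqref{eq:wineq} give
\[
	Q\ge\tfrac14\|by\|_V^2=\frac{N\|e\|_V^2}{4M}\ge\frac u4+o(1).
\]
Every sequence of alternatives has a subsequence on which $Q$ converges in $[u/4,\infty]$. Since
$\sqrt{8/\kappa}\,u/4=\tau$, Proposition~\ref{prop:clt} yields
\begin{equation}\label{eq:dominate}
	\liminf\ \inf_{\bp\in H_1}\Pr\nolimits_\bp(Z^*>x)\ge\Phi(\tau-x)\qquad(x\in\mathbb R).
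\end{equation}

\paragraph{Step 2: the prior} Fix $\delta>0$ and take $\ell$ and $\zeta$ from
Lemma~\ref{lem:block}. Cut the bins into consecutive blocks $J$ of length $\ell$, leaving fewer than
$\ell$ bins unperturbed. With $b_J=\min_{i\in J}b_i$ and independent copies $\zeta^J$ of $\zeta$,
indexed by $J$, put
\[
	e_i=\varepsilon\,b_J^2\,\zeta^J_i\qquad(i\in J).
\]
Then $\sum_ie_i=0$ and $|e_i|/r_i=O(\varepsilon/(Mb_i))=O(L^{-1/2})$. So $\br+e$ is a probability
vector for large $n$. By~\eqref{eq:slow},
\[
	1-3\ell v\le\ell\sum_Jb_J^2\le1,\qquad \sum_Jb_J^4\le v .
\]
We have $\|e\|_V/\varepsilon\ge\sum_Jb_J^2\|\zeta^J\|_V$, and by Chebyshev's inequality the right
side tends in probability to $\E\|\zeta\|_V/\ell>1$. The prior therefore gives mass $1-o(1)$ to
$H_1$.

\paragraph{Step 3: the second moment} Let $\Lambda$ be the likelihood ratio of the resulting
mixture with respect to $H_0$, and let $e'$ be an independent copy of $e$. Then
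\[
	\E_\br\Lambda^2=\E\Bigl(1+\sum_i\frac{e_ie_i'}{r_i}\Bigr)^N\le\prod_J\E\exp Y_J,\qquad
	Y_J=\frac{N\varepsilon^2}M\,b_J\sum_{i\in J}\Bigl(\frac{b_J}{b_i}\Bigr)^3\zeta^J_i\zeta'^J_i .
\]
The $Y_J$ have mean zero and are uniformly $O(\sqrt v)$. Hence
$\log\E\exp Y_J\le(\frac12+o(1))\E Y_J^2$, uniformly in $J$. Since $b_J\le b_i$,
Lemma~\ref{lem:block} gives $\E Y_J^2\le(N\varepsilon^2/M)^2b_J^2(1+\delta)\ell/\kappa$. Summing
over the blocks,
\begin{equation}\label{eq:second}
	\limsup\E_\br\Lambda^2\le\exp\bigl((1+\delta)\tau^2\bigr).
\end{equation}

\paragraph{Step 4: the likelihood ratio is nearly a function of $Z^*$} Let $Z$ be standard normal.
Put $g(x)=\exp(\tau x-\tau^2/2)$ and $g_K=\min(g,K)$. As $g_K$ is bounded, continuous and
nondecreasing, \eqref{eq:dominate} and Step~2 imply
\[
	\liminf\E_\br\bigl[\Lambda\,g_K(Z^*)\bigr]\ge\E g_K(Z+\tau)=\E\bigl[g(Z)g_K(Z)\bigr]\ge\E g_K(Z)^2 .
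\]
Together with~\eqref{eq:second}, this gives
\[
	\limsup\E_\br\bigl(\Lambda-g_K(Z^*)\bigr)^2\le\exp\bigl((1+\delta)\tau^2\bigr)-\E g_K(Z)^2=:\vartheta^2 .
\]
Since $\E g(Z)^2=\exp(\tau^2)$, we have $\vartheta\to0$ as $\delta\to0$ and $K\to\infty$.

\paragraph{Step 5: conclusion} Let $\psi$ have asymptotic level $\alpha$. Put $t=g(z_\alpha)$ and
take $K\ge2t$. By Steps~2 and~4,
\[
	\Pow(\psi)\le\E_\br[\Lambda\psi]+o(1)\le\E_\br[g_K(Z^*)\psi]+\vartheta+o(1).
\]
As in the Neyman--Pearson lemma,
\[
	g_K(Z^*)\psi=g_K(Z^*)\psi^*+t(\psi-\psi^*)-|g_K(Z^*)-t|\,|\psi-\psi^*| .
\]
The null expectation of the first term on the right has limit at most
$\E[g(Z);Z>z_\alpha]=\Phi(\tau-z_\alpha)$. That of the second is at most $o(1)$. Also
$|g_K-t|\ge|g_{2t}-t|$. Letting $\delta\to0$ and $K\to\infty$, we obtain
\[
	\limsup\Bigl(\Pow(\psi)+\E_\br\bigl[\,|g_{2t}(Z^*)-t|\,|\psi-\psi^*|\,\bigr]\Bigr)
	\le\Phi(\tau-z_\alpha).
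\]
This proves~(2), and with Step~1 it proves~(1). It also proves~(3), because $|g_{2t}-t|$ is bounded
away from zero outside any neighborhood of $z_\alpha$ and the limit law of $Z^*$ has no atom.\qed

\begin{remark}[Squared successive differences]\label{rem:vn}
Replacing $w$ by $S^2$ gives a weighted form of the numerator of von Neumann's ratio~\cite{vn}.
Step~1 applies with $\nu^2=\frac34$, and $Q\ge u/4+o(1)$ follows from
$\|by\|_V\le\|\nabla y\|+v\|y\|$. The value $u/4$ is attained in the limit by
$e_i\propto b_i^2\bigl((-1)^i-\sum_j(-1)^jb_j^2\bigr)$. So this test has limiting worst-case power
$\Phi(u/\sqrt{12}-z_\alpha)$. It is not minimax, although it needs only $1.9\%$ more observations
than $\psi^*$.
\end{remark}

\section{Detailed proof of the kernel identity}\label{sec:detail}

This section proves Lemma~\ref{lem:kernel}. Since $S^2+C^2=1$, we can write
\begin{equation}\label{eq:H}
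	q=1-C^2H,\qquad H=\frac{C^{2/3}-S^{2/3}}{R}.
\end{equation}
The function $H$ is even and continuous, with $H(0)=1$ and $H(\pi-\omega)=-H(\omega)$. Its Fourier
coefficients $h_k=\av{H\cos k\omega}$ therefore vanish for even $k$. We show that
$h_1,h_3,h_5,\dots$ is a strictly convex sequence. The identity then follows from the classical
expansion of a convex sequence in Fej\'er kernels~\cite[Ch.~V]{zygmund}.

\subsection{Step 1: the Fourier coefficients}

For $0<\omega<\pi$ and $z=e^{i\omega}$,
\[
	H=\frac{(1-t)(1+t^3)}{1+t^4},\qquad
	t=\tan^{2/3}\frac\omega2=\Bigl(i\,\frac{1-z}{1+z}\Bigr)^{2/3}.
\]
The map $z\mapsto t$ takes the upper half of the unit disk conformally onto the sector
$0<\arg t<\pi/3$. So $H$ continues meromorphically to the half disk and is continuous up to its
boundary. Its only pole is at $t_0=e^{i\pi/4}$, that is, at $z=i\beta$ with $\beta=\tan(\pi/16)$.

As a function of $\log t$, $H$ has residue $-|1-t_0|^2/4=-\sin^2(\pi/8)$ there. Moreover
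\[
	\frac{d\log t}{d\log z}=-\frac43\,\frac z{1-z^2}=-\frac{2i}3\sin\frac\pi8\qquad\text{at }z=i\beta .
\]
Hence the residue of $Hz^{k-1}$ at $z=i\beta$ is $\frac32\sin(\pi/8)\,i^{k-1}\beta^k$.

On the diameter $z=x\in(-1,1)$ we have $t=\varrho e^{i\pi/3}$, where
$\varrho=((1-x)/(1+x))^{2/3}$. Then $t^3=-\varrho^3$ and $t^4=-\varrho^4e^{i\pi/3}$, so
\[
	\operatorname{Im}H=-\frac{\sqrt3}2\,\mu(x),\qquad
	\mu(x)=\frac{\varrho\,(1-\varrho^3)^2}{1-\varrho^4+\varrho^8}\ge0 .
\]
The function $\mu$ is even, being invariant under $\varrho\mapsto1/\varrho$. Now
$h_k=\pi^{-1}\operatorname{Im}\int Hz^{k-1}dz$, the integral being taken along the upper semicircle.
The residue theorem gives, for odd $k\ge1$,
\begin{equation}\label{eq:hk}
	h_k=\frac{\sqrt3}\pi\int_0^1x^{k-1}\mu(x)\,dx+3\sin\frac\pi8\;(-1)^{(k-1)/2}\beta^k .
\end{equation}
Since $\mu(x)=O((1-x)^{2/3})$, we have $h_k=O(k^{-5/3})$. In particular the Fourier series of $H$
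converges absolutely.

\subsection{Step 2: convexity}

By~\eqref{eq:hk}, the second difference $\Delta_k=h_k-2h_{k+2}+h_{k+4}$ equals
\[
	\Delta_k=\frac{\sqrt3}\pi\,I_k+3\sin\frac\pi8\,(1+\beta^2)^2(-1)^{(k-1)/2}\beta^k,\qquad
	I_k=\int_0^1x^{k-1}(1-x^2)^2\mu(x)\,dx .
\]
For $k=1$ both terms are positive. Let $k\ge3$. Since $\beta<\frac15$ and $3\sin(\pi/8)<1.15$, the
second term has absolute value less than $1.25\cdot5^{-k}$.

On $(0,1)$ we have $1-\varrho^4+\varrho^8\le1$ and $1-\varrho^3=4x/(1+x)^2$. Thus
$(1-x^2)^2\mu(x)\ge16x^2((1-x)/(1+x))^{8/3}$, and
\[
	I_k\ge16\int_0^1x^{k+1}(1-x)^{8/3}(1+x)^{-3}\,dx .
\]
Put
\[
	B_0=\mathrm B\Bigl(5,\frac{11}3\Bigr)=\frac{4!\cdot3^5}{11\cdot14\cdot17\cdot20\cdot23}>0.0048 .
\]
The beta law with these parameters has mean $15/26$. Jensen's inequality gives
$I_3\ge16(26/41)^3B_0>4B_0$. For $k\ge5$ we use $(1+x)^{-3}\ge\frac18$, together with
$\mathrm B(j+1,\frac{11}3)\ge\frac12\mathrm B(j,\frac{11}3)$ for $j\ge5$, and get
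$I_k\ge2\cdot2^{3-k}B_0$. In both cases $I_k\ge4B_0\,5^{3-k}$. As $\sqrt3/\pi>0.55$,
\[
	\frac{\sqrt3}\pi\,I_k>0.55\cdot4\cdot0.0048\cdot125\cdot5^{-k}=1.32\cdot5^{-k}.
\]
Therefore $\Delta_k>0$ for every odd $k\ge1$.

\subsection{Step 3: summation}

Put $\lambda_m=\Delta_{m-2}/4>0$ for odd $m\ge3$. Since $kh_k\to0$, two summations by parts give
\[
	h_k=\sum_{j\ge0}(j+1)\Delta_{k+2j}=2\sum_m\lambda_m(m-k)_+\qquad(k\ge1\text{ odd}).
\]
All terms are nonnegative and $\sum_kh_k<\infty$, so the Fourier series may be rearranged. Using
$F_m=\sum_k(m-|k|)_+e^{ik\omega}$, we obtain
\[
	H(\omega)=2\sum_m\lambda_m\sum_{k\text{ odd}}(m-|k|)_+e^{ik\omega}
	=\sum_m\lambda_m\bigl(F_m(\omega)-F_m(\omega+\pi)\bigr).
\]
For odd $m$ we have $C^2F_m(\omega+\pi)=\cos^2(m\omega/2)=1-S^2F_m(\omega)$. Hence
\[
	C^2\bigl(F_m(\omega)-F_m(\omega+\pi)\bigr)=F_m(\omega)-1 ,
\]
and~\eqref{eq:H} becomes~\eqref{eq:identity}. At $\omega=0$ the identity reads
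$\sum_m\lambda_m(m^2-1)=1$. This proves Lemma~\ref{lem:kernel}.\qed

\section{The statistic $d_\br$ and Pearson's statistic}\label{sec:comb}

In this section $\rho$ is a fixed positive Lipschitz density on $[0,1]$, and
\begin{equation}\label{eq:dens}
	r_i=\int_{(i-1)/n}^{i/n}\rho,\qquad \frac N{\sqrt n}\to\infty,\qquad
	\frac{N\varepsilon^2}{\sqrt n}\to u_0\in(0,\infty).
\end{equation}
Then $\varepsilon\to0$, $\|\br\|_V=O(1/n)$ and $M\sim\sqrt n\,\|\rho\|_{2/3}$. So
Theorem~\ref{thm:main} applies with $u=u_0/\|\rho\|_{2/3}$.

The comb test $\psi_d$ rejects when $d_\br$ exceeds its null $(1-\alpha)$-quantile. Put
\[
	\kappa_d=\frac{16\pi}3+8\sqrt3-24\approx6.612,\qquad
	K(x)=\int_0^x\rho^{-1/2}-x\int_0^1\rho^{-1/2},
\]
and, for $\theta\ge0$,
\begin{equation}\label{eq:J}
	J(\theta)=\frac{\bigl(\sqrt{u_0}-\theta\int\!\sqrt\rho\,|K|\bigr)_+^2}{\int\!\sqrt\rho}
	-\theta^2\int\!\sqrt\rho\,K^2 .
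\end{equation}

\begin{theorem}[Worst-case power of the comb test]\label{thm:comb}
Assume~\eqref{eq:dens}. Let $N_*=n^3$ if $\rho\equiv1$, and $N_*=n^{7/2}$ otherwise.
\begin{enumerate}
\item If $N/N_*\to0$, then $\Pow(\psi_d)\to0$.
\item If $N/N_*\to\infty$, then
\[
	\Pow(\psi_d)\to\Phi\Bigl(\frac{u_0}{\sqrt{2\kappa_d}\,\int\!\sqrt\rho}-z_\alpha\Bigr).
\]
\item If $\rho\not\equiv1$ and $N_*/N\to\theta^2$ with $0<\theta<\infty$, then
$\Pow(\psi_d)\to\Phi\bigl(J(\theta)/\sqrt{2\kappa_d}-z_\alpha\bigr)$.
\end{enumerate}
\end{theorem}

Part~(1) is compatible with the consistency proved in~\cite{p3}, where $n$ is fixed. Instances of
power below size were found numerically in~\cite{ct,ct2}. We do not treat the window $N\asymp n^3$
for the uniform law.

\subsection{Mean and fluctuations of $d_\br$}

We use the folded-normal profile $G(a)=\E|Z+a|$, as in~\cite{p3}. Put $c_0=G(0)=\sqrt{2/\pi}$ and
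$G_0=G-c_0$. The function $G_0$ is even and convex, with $G_0''(a)=c_0\exp(-a^2/2)$. Hence
\[
	G_0(a)\asymp\min(a^2,|a|),\qquad G_0(a)\sim c_0a^2/2\quad(a\to0).
\]
For each edge let
\[
	\sigma_j=\sqrt{p_j+p_{j+1}},\qquad \sigma_j^0=\sqrt{r_j+r_{j+1}},\qquad
	m_j=\sqrt N\,(e_{j+1}-e_j),
\]
and define
\begin{equation}\label{eq:drift}
	B=\sum_j\sigma_jG_0(m_j/\sigma_j),\qquad
	\mathcal D=B+c_0\sum_j(\sigma_j-\sigma_j^0).
\end{equation}
The term $B$ measures the mismatch of the adjacent differences. The second term of $\mathcal D$
measures the change in their noise level, and it can be negative.

\begin{lemma}[Drift and limit law]\label{lem:drift}
\begin{enumerate}
\item For every $\bp$, $\Var_\bp d_\br\le8N$. In particular, the critical value of $\psi_d$ is
$\E_\br d_\br+O(\sqrt N)$.
\item If $p_i\asymp1/n$ uniformly in $i$, then
$(\E_\bp d_\br-\E_\br d_\br)/\sqrt N=\mathcal D+O(n/\sqrt N)+o(1)$.
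\item If $N/n^3\to\infty$, $\|e\|_V=o(1/n)$ and $B=O(1)$, then
$d_\br/\sqrt N-c_0\sum_j\sigma_j^0-\mathcal D$ converges in law to
$\mathcal N(0,\kappa_d/(2\pi))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) As noted in~\cite{p3}, changing one observation changes $d_\br$ by at most $4$. Apply the
Efron--Stein inequality and then Chebyshev's inequality.

(2) We use the mean central limit theorem~\cite{goldstein}: the Wasserstein distance between a sum
of independent centered variables $Y_a$ and the normal law of the same mean and variance is at most
$\sum\E|Y_a|^3/\sum\E Y_a^2$. For $X_{j+1}-X_j$ the centered summands are bounded by $2$. So the
normal approximation changes the expectation of each edge term by at most $2$. The standard
deviation of $(X_{j+1}-X_j)/\sqrt N$ is $(\sigma_j^2-(p_{j+1}-p_j)^2)^{1/2}$, which is within
$\sigma_j^3=O(n^{-3/2})$ of $\sigma_j$. Sum over the edges, under $\bp$ and under $\br$.

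(3) Since $\sum_ie_i=0$, we have $\|e\|_\infty\le\|e\|_V$, so $p_i/r_i\to1$ uniformly. By the
Koml\'os--Major--Tusn\'ady theorem~\cite{kmt}, the uniform empirical process can be coupled to a
Brownian bridge with uniform error $O_P(\log N/\sqrt N)$. The increments of the bridge over
intervals of lengths $p_i$ have the form $\sqrt{p_i}Z_i-p_i\sum_l\sqrt{p_l}Z_l$, with independent
standard normal $Z_i$. As $n\log N/\sqrt N\to0$ and $\|\bp\|_V\to0$, we get
\[
	\frac{d_\br}{\sqrt N}=\sum_j\sigma_j|W_j+a_j|+o_P(1),\qquad
	W_j=\frac{\sqrt{p_{j+1}}Z_{j+1}-\sqrt{p_j}Z_j}{\sigma_j},\qquad a_j=\frac{m_j}{\sigma_j}.
\]
The sum has mean $c_0\sum_j\sigma_j^0+\mathcal D$. The $W_j$ are standard normal and $1$-dependent,
and the correlations of neighbors tend uniformly to $-\frac12$.

We have $\Var(|Z+a|-|Z|)=O(\min(a^2,1))=O(G_0(a))$. So replacing every $a_j$ by $0$ changes the
centered sum by a variable of variance $O(\sum_j\sigma_j^2G_0(a_j))=O(n^{-1/2}B)=o(1)$. For standard
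normal variables with correlation $-\frac12$, Nabeya's formula~\cite{nabeya} gives
$\E|WW'|=\sqrt3/\pi+\frac16$; the same moment enters the variance formulas of~\cite{p2,p4}. Since
$\sum_j\sigma_j^2\to2$,
\[
	\Var\sum_j\sigma_j|W_j|\to2\Bigl[1-\frac2\pi+2\Bigl(\frac{\sqrt3}\pi+\frac16-\frac2\pi\Bigr)\Bigr]
	=\frac{\kappa_d}{2\pi}.
\]
The variables $\sqrt n\,\sigma_j|W_j|$ have bounded fourth moments, so the central limit theorem
for $1$-dependent arrays~\cite{berk} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comb}}

Below, $c_1,c_2,\dots$ are positive constants. We pass to subsequences whenever convenient.

\paragraph{Step 1: part (1) when $N=O(n)$} Under $H_0$ we have
$\Pr(X_j=0,X_{j+1}=1)\asymp N/n$, and $N\|\br\|_V=O(1)$. So $\E_\br d_\br\ge c_1N$ for large $n$.
Fix an integer $k>1/c_1$ and let $\bp$ be uniform on the first $k$ bins. Then
$\|\bp-\br\|_V\to1/k$, so $\bp$ belongs to $H_1$. Under $\bp$ we have $d_\br/N\to1/k<c_1$ in
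probability, and the power tends to $0$ by Lemma~\ref{lem:drift}(1).

\paragraph{Step 2: part (1) when $N/n\to\infty$} Let $\phi$ be a Lipschitz function with
$\int\phi=0$. For $t>0$ with $t|\phi|\le\rho/2$, put
\[
	e_i=t\int_{(i-1)/n}^{i/n}\phi\ \pm\ (-1)^i\,\frac\varepsilon n\,\mathbf 1\bigl[i\le2\lfloor n/2\rfloor\bigr].
\]
The alternating part has total variation at least $\varepsilon$. By the triangle inequality, one of
the two signs gives $\|e\|_V\ge\varepsilon$. The alternating part affects at most one $\sigma_j$,
and $p_i\asymp1/n$. Since $|e_{j+1}-e_j|=O(t/n^2+\varepsilon/n)$, we have
$B=O(t^2Nn^{-5/2}+1)$.

If $\rho\equiv1$, take $\phi(x)=\cos\pi x$ and $t=\frac12$. Then $B=o(\sqrt n)$, while
\[
	\sum_j(\sigma_j-\sigma_j^0)\sim\sqrt{2n}\,\Bigl(\int\sqrt{1+t\phi}-1\Bigr).
\]
The bracket is negative by strict concavity, so $\mathcal D\le-c_2\sqrt n$.

If $\rho\not\equiv1$, take $\phi=\int\rho^{-1/2}-\rho^{-1/2}$, so that $\int\phi\rho^{-1/2}<0$.
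Concavity gives $\sigma_j-\sigma_j^0\le(e_j+e_{j+1})/(2\sigma_j^0)$, and therefore
\[
	\mathcal D\le-c_3t\sqrt n+c_4\bigl(t^2Nn^{-5/2}+1\bigr).
\]
Choose $t=t_0\min(1,n^3/N)$ with a small constant $t_0$. Then $t\sqrt n\to\infty$, because
$N=o(n^{7/2})$, and $\mathcal D\le-c_5t\sqrt n$.

In both cases $-\mathcal D/(1+n/\sqrt N)\to\infty$. By Lemma~\ref{lem:drift}(1)--(2), the power
tends to $0$.

\paragraph{Step 3: reduction for parts (2) and (3)} Now $N/n^3\to\infty$. Set $\theta=0$ in
part~(2), and note that $J(0)=u_0/\int\!\sqrt\rho$. Put $k=\theta K$ and $k_j=k(j/n)$. In all cases
$n^{7/4}N^{-1/2}K\to k$ uniformly, since $K\equiv0$ for the uniform law.

Take any sequence in $H_1$, and write $V=\|e\|_V$ and $x=NV^2/\sqrt n\ge u_0+o(1)$. By Jensen's
inequality, $\E_\bp d_\br\ge NV$ and $\E_\br d_\br\le\sqrt{2nN}$. So the power tends to $1$ if
$V\ge2\sqrt{n/N}$. We may therefore assume that
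\[
	\|e\|_\infty\le V<2\sqrt{n/N}=o(1/n).
\]
Then $\sum_j\sigma_j\asymp\sqrt n$ and $\sum_j|m_j|=n^{1/4}\sqrt x=O(\sqrt n)$. Jensen's inequality
for $G_0$, with weights $\sigma_j$, gives $B\ge c_6x$.

By Taylor's formula and the Lipschitz property of $\rho$,
\[
	\sum_j(\sigma_j-\sigma_j^0)=\frac{n^{3/2}}{\sqrt2}\sum_ie_i\int_{(i-1)/n}^{i/n}\rho^{-1/2}
	+O\bigl(\sqrt n\,V+n^{5/2}V^2\bigr).
\]
The error is $o(x)$, because $n^{5/2}V^2=xn^3/N$. Since $\sum_ie_i=0$ and $K(0)=K(1)=0$, summation by
parts turns the sum on the right into $-\sum_j(e_{j+1}-e_j)K(j/n)$. Hence
\begin{equation}\label{eq:D}
	\mathcal D=B-\frac{n^{-1/4}}{\sqrt\pi}\sum_jk_jm_j+o(x).
\end{equation}
The middle term is $O(\sqrt x)$. If $B\to\infty$, then $\mathcal D\to\infty$, and the power tends to
$1$ by Lemma~\ref{lem:drift}(1)--(2). If $B$ is bounded, then so is $x$.
Lemma~\ref{lem:drift}(3), applied under $\br$ and under $\bp$, shows that the power is then
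\[
	\Phi\bigl(\sqrt{2\pi/\kappa_d}\;\mathcal D-z_\alpha\bigr)+o(1).
\]
It remains to show that the smallest possible limit of $\mathcal D$ is $J(\theta)/(2\sqrt\pi)$.

\paragraph{Step 4: minimizing the drift} Put
\[
	\lambda=\frac{\bigl(\sqrt{u_0}-\int\!\sqrt\rho\,|k|\bigr)_+}{\int\!\sqrt\rho},\qquad
	\gamma_j=\frac{n^{-1/4}}{\sqrt\pi}\,\bigl(|k_j|+\lambda\bigr).
\]
By~\eqref{eq:D},
\[
	\mathcal D\ge\sum_j\bigl[\sigma_jG_0(m_j/\sigma_j)-\gamma_j|m_j|\bigr]+\lambda\sqrt{x/\pi}+o(1).
\]
Since $G_0$ is convex, $\min_a[G_0(a)-\gamma|a|]=-(1+o(1))\gamma^2/(2c_0)$ as $\gamma\downarrow0$.
Using $\sigma_j\sim\sqrt{2\rho(j/n)/n}$, we find
\[
	\liminf\mathcal D\ge\frac1{2\sqrt\pi}\Bigl[2\lambda\sqrt{u_0}-\int\!\sqrt\rho\,(|k|+\lambda)^2\Bigr]
	=\frac{J(\theta)}{2\sqrt\pi}.
\]

For the converse, prescribe
\[
	m_j=\pm(1+o(1))\,n^{-3/4}\sqrt{\rho(j/n)}\,\bigl(|k_j|+\lambda\bigr),
\]
with the sign of $k_j$, and with the plus sign if $k_j=0$. Together with $\sum_ie_i=0$, this
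determines $e$. Then $\sqrt x\to\int\!\sqrt\rho\,(|k|+\lambda)\ge\sqrt{u_0}$, with equality if
$\lambda>0$. The common factor $1+o(1)$ can therefore be chosen so that $V\ge\varepsilon$. Also
$V=O(n^{1/4}/\sqrt N)=o(1/n)$, so $\br+e$ is a probability vector. Finally $B$ is bounded, and
substitution in~\eqref{eq:D} gives $\mathcal D\to J(\theta)/(2\sqrt\pi)$.\qed

\subsection{Comparison with $\chi^2$}

Let $\psi_\chi$ reject when $\chi^2=\sum_i(X_i-Nr_i)^2/(Nr_i)$ exceeds its null
$(1-\alpha)$-quantile. The restriction on $N$ in the next statement removes the bias of this test
for unequal cell probabilities, which was studied by Haberman~\cite{haberman}.

\begin{proposition}[Worst-case power of Pearson's test]\label{prop:pearson}
Assume~\eqref{eq:dens} and $N/n^{3/2}\to\infty$. Then
$\Pow(\psi_\chi)\to\Phi(u_0/\sqrt{32}-z_\alpha)$.
\end{proposition}

\begin{proof}
Take $A=\diag(1/(\sqrt n\,b_i))$. Proposition~\ref{prop:clt} applies with $\nu^2=2$ and
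$Q=Nn^{-1/2}\sum_ie_i^2/r_i$. Moreover
\[
	\chi^2=\sqrt n\,T(A)+\frac1N\sum_a\Bigl(\frac1{r_{\xi_a}}-1\Bigr).
\]
The last term has variance $O(n^2/N)=o(n)$. Its mean is $n-1+\sum_ie_i/r_i$, and by Cauchy--Schwarz
$\sum_ie_i/r_i=O(n^{5/4}\sqrt{Q/N})$. Hence
\[
	(\chi^2-n+1)/\sqrt n=T(A)+o_P(1+\sqrt Q).
\]
On $H_1$ we have $\sum_ie_i^2/r_i\ge\|e\|_1^2\ge\varepsilon^2/4$, so $Q\ge u_0/4+o(1)$. This bound
is attained in the limit by $e_i\propto r_i\bigl((-1)^i-\sum_j(-1)^jr_j\bigr)$. Dividing $u_0/4$ by
$\nu=\sqrt2$ gives the result.
\end{proof}

\paragraph{Statistical interpretation} For $n^{3/2}\ll N\ll N_*$, Pearson's test has worst-case
power above its level, while that of the comb test tends to zero. For $N\gg N_*$ the order is
reversed. The comb test then reaches a given worst-case power with the fraction
$\frac14\sqrt{\kappa_d}\int\!\sqrt\rho<0.643$ of the observations that Pearson's test needs. For the
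uniform law it needs $\sqrt{\kappa_d/\kappa}<1.07$ times as many observations as $\psi^*$.

\section{Conclusion}

For a slowly varying reference law, the problem of detecting a departure in discrete total
variation has an exact asymptotic solution. The reference law enters through $\|\br\|_{2/3}$, and
the order of the bins through the constant $\kappa=3745/648$. The optimal test and the least
favorable prior both come from the constraint that an odd number of consecutive signs cannot sum to
zero. Lemma~\ref{lem:kernel} combines these constraints into an inequality, and
Lemma~\ref{lem:signs} constructs a process for which all of them are tight.

The advantage of the comb test over $\chi^2$, suggested in~\cite{ct,p3} for alternating departures,
holds in the minimax sense once $N\gg n^3$ for the uniform law, and once $N\gg n^{7/2}$ for any
other binned positive Lipschitz density. Below these thresholds the comb test misses some
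departures with probability tending to one. The test~\eqref{eq:test} is optimal on both sides of
the thresholds.

\end{document}
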